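\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\Box$\medskip\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\crs}{c_{\mathrm{res}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Limits of Convergence Results for Residual Networks:\\ No Polynomial Width Suffices for Smooth Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent trains a wide enough neural network to zero loss. For ReLU, a width polynomial in the sample size $n$ and the inverse separation of the inputs is enough. For smooth activations, the general width bounds, even those linear in $n$, contain the inverse of a kernel eigenvalue $\lambda$. We prove that this factor cannot be removed. For tanh, sigmoid, softplus, GELU and similar activations, every $k$ and every large even width $m$, we construct $n=\mathrm{polylog}(m)$ samples with bounded labels and separation at least $m^{-1/k}$. The network can fit these samples exactly, and its Jacobian at the Gaussian initialization has full rank. Nevertheless, with high probability, small-step gradient descent converges to a spurious local minimum whose loss is asymptotically that of the zero predictor. The failing width is within a polylogarithmic factor of $n/\lambda$. The result holds for a single hidden layer and for all sufficiently deep residual networks (ResNets), with every hidden weight matrix trained.
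\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent fit their training sets even when the labels are random \cite{zhang}, although the loss is far from convex. The usual explanation is overparameterization, and much work has gone into finding how much of it is needed. For ReLU networks two parameters of the data suffice to state an answer: the sample size $n$ and the separation
\[
\Delta=\min_{i\neq j}\ \min_{\pm}\ \Big\|\frac{\x_i}{\|\x_i\|}\pm\frac{\x_j}{\|\x_j\|}\Big\|.
\]
A width polynomial in $n$, $1/\Delta$ and the depth $H$ guarantees convergence to zero loss for all bounded labels \cite{als,zou,os}.

For a smooth activation $\phi$, guarantees for general data are stated in terms of a kernel eigenvalue such as
\[
\lambda=\lambda_{\min}\Big(\E_{w\sim\mathcal N(0,I_d)}\big[\phi'(\mathbf Xw)\phi'(\mathbf Xw)^T\big]\odot\mathbf X\mathbf X^T\Big),
\]
where the rows of $\mathbf X$ are the inputs \cite{du2,os}. Our starting point is the theorem stated by Gulcu \cite{gulcu}: a ResNet with a full rank Jacobian is trained to zero loss at a width that is linear in $n$ and independent of the depth. The constant in that linear bound is proportional to $1/\lambda$. Later results with linear or smaller width concern random inputs \cite{bam,marion}, and recent guarantees for Langevin dynamics still contain an inverse kernel eigenvalue \cite{tsipory}. For ReLU, $\lambda$ is at least of order $\Delta/n^2$ \cite{os}. For smooth activations it can be far smaller \cite{psg}.

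A small $\lambda$ makes training slow. It has not been clear whether it also forces the network to be wide. The proofs use width to keep the Jacobian close to its initial value, and a narrower network, given unlimited time, might leave this regime and still reach a global minimum. The known negative results do not decide the question. Spurious local minima exist for smooth networks of any width \cite{dls}, but their existence does not mean that a randomly initialized run finds them. Failure from a random start has been proved for ReLU networks with special or small initializations \cite{hs,bf}, by arguments that rely on piecewise linearity. The exponential width bound of \cite{wy} concerns tracking a mean-field limit, not reaching zero loss. Table~\ref{table1} compares some convergence theorems with our result.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & Network type & Activation & Width $m$ & Limit\\ \hline
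\cite{du1} & Single hidden layer & ReLU & $\Omega(n^6/\lambda^4)$ & Global minimum\\ \hline
\cite{als} & Multi-layer, ResNet & ReLU & $\mathrm{poly}(n,H,1/\Delta)$ & Global minimum\\ \hline
\cite{du2} & ResNet & Smooth & $\mathrm{poly}(n,H,1/\lambda)$ & Global minimum\\ \hline
\cite{os} & Single hidden layer & Smooth & $\Omega(n\|\mathbf X\|^2/\lambda^2)$ & Global minimum\\ \hline
\cite{gulcu} & ResNet & Smooth & $\Omega(n/\lambda)$ & Global minimum\\ \hline
This paper & \shortstack{Single hidden layer,\\ deep ResNet} & Smooth & \shortstack{$\ge e^{n^{c}}$, $\ \ge\Delta^{-k}$,\\ $\ge n/(\lambda\,\mathrm{polylog}\,m)$} & \shortstack{Spurious\\ local minimum}\\ \hline
\end{tabular}
\caption{Width bounds for the quadratic loss. In each row, $\lambda$ is the least eigenvalue of the kernel matrix used in that paper. In the last row $k$ is arbitrary and $c=c(k)>0$.}
\label{table1}
\end{table}

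In this paper we show that the width is needed. On an explicit training set, gradient descent from the standard Gaussian initialization erases one input coordinate from all neurons, although the labels cannot be fitted without it. To the best of our knowledge, this is the first proof that
\begin{enumerate}
\item[i.] a randomly initialized, heavily overparameterized smooth network can converge to a spurious local minimum with high probability;
\item[ii.] no width polynomial in $n$, the input dimension $d$ and $1/\Delta$ guarantees convergence for smooth activations, however long one trains;
\item[iii.] the factor $1/\lambda$ in a width bound of the form $n/\lambda$ is necessary up to logarithms.
\end{enumerate}
As in \cite{gulcu,als,os}, the output weights are fixed. Our inputs have norms that agree up to a factor $1+o(1)$, but they are not exactly unit vectors, as those papers assume. For ResNets we need a large depth or a small residual scale.

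The paper is organized as follows. Section~\ref{setup} gives the model, the training set and a trapping theorem. Section~\ref{meanfield} analyzes the dynamics at infinite width, and Section~\ref{finite} transfers the analysis to finite width. Section~\ref{deep} bounds the effect of the residual layers. The main result and some open problems are in Section~\ref{concl}.

\section{Problem Setup}
\label{setup}

We minimize $L(\bt)=\frac12\|f(\bt)-\y\|^2$, where $f(\bt)\in\R^n$ is the vector of network outputs, by the iteration $\bt_{j+1}=\bt_j-\eta\nabla L(\bt_j)$. Vector norms are Euclidean, and derivatives carry the operator norm.

\subsection{ResNet model}

We use the network of \cite{du2,gulcu}:
\begin{equation}\label{net}
\begin{gathered}
\x^{(1)}=\sqrt{\frac{c_\phi}{m}}\,\phi(\W^{(1)}\x),\qquad
\x^{(h)}=\x^{(h-1)}+\frac{\crs}{H\sqrt m}\,\phi(\W^{(h)}\x^{(h-1)})\quad(2\le h\le H),\\
f(\x,\bt)=\mathbf a^T\x^{(H)}.
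\end{gathered}
\end{equation}
Here $c_\phi>0$ is a normalizing constant and $0<\crs<1$. The width $m$ is even, half of the entries of $\mathbf a$ equal $1$, and the others equal $-1$. The parameters $\bt=(\W^{(1)},\dots,\W^{(H)})$ start with i.i.d.\ $\mathcal N(0,1)$ entries. The case $H=1$ is the single hidden layer network.

We call $\phi\in C^\infty(\R)$ \emph{admissible} if it is not affine, $\phi^{(j)}$ is bounded for each $j\ge1$, and $\phi^{(j)}\in L^2(\R)$ for each $j\ge2$. Examples are tanh, sigmoid, erf, softplus, GELU and SiLU. An admissible function is not a polynomial, so none of its derivatives is constant.

\subsection{The training set}
\label{data}

Fix an admissible $\phi$ and an integer $k\ge2$. For $\sigma>0$ put $\varphi(z)=\sqrt{c_\phi}\,\phi(\sigma z)$ and, with $b\sim\mathcal N(0,1)$,
\[
A=\E\big[k\varphi^{(k)}(b)^2+\varphi^{(k+1)}(b)^2\big]>0,\qquad
\Gamma=\E\big[k\varphi^{(k)}(b)\varphi^{(k+2)}(b)+\varphi^{(k+1)}(b)\varphi^{(k+3)}(b)\big].
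\]
We have
\[
\Gamma=\frac{c_\phi\sigma^{2k+1}}{\sqrt{2\pi}}\int\big(k\phi^{(k)}\phi^{(k+2)}+\sigma^2\phi^{(k+1)}\phi^{(k+3)}\big)(z)\,e^{-z^2/2\sigma^2}\,dz .
\]
This is analytic in $\sigma>0$. It is negative for large $\sigma$, because $\int\phi^{(k+1)}\phi^{(k+3)}=-\int(\phi^{(k+2)})^2<0$. We may therefore fix $\sigma\in(1/2,1)$ with $\Gamma\ne0$. Set
\begin{equation}\label{params}
q=\lceil(\log m)^{C_q}\rceil,\quad \tau=q^{-1/4},\quad \eps=q^{-C_\eps},\quad g=\frac{A}{2\Gamma q^2\tau},\quad
\delta^{-2k}=m\big(\tau^2+18g^2\eps^{-4}\big).
\end{equation}
Thus $|g|\asymp q^{-7/4}$ and $\delta=m^{-1/(2k)+o(1)}$.

Throughout, $m$ is large in terms of $\phi$ and $k$. The notation $\tO(\cdot)$ hides a power of $\log m$ that depends on $k$, but not on $C_q$ or $C_\eps$. We choose $C_q$ so large that each of the finitely many hidden factors below is at most $q^{1/100}$. The letter $P$ denotes a power of $q$ whose exponent is an absolute constant, independent of $C_\eps$. It may change from line to line. The constant $C_\eps\ge10$ is fixed in Section~\ref{finite}.

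The input space has dimension $d=(k+1)q+1$. It consists of $q$ blocks with bases $\mathbf e_{i0},\dots,\mathbf e_{ik}$, and one shared direction $\mathbf e_*$. There are $n=3\cdot2^kq$ samples, indexed by $i\in[q]$, $\xi\in\{\pm1\}^k$ and $l\in\{-1,0,1\}$:
\begin{equation}\label{dataset}
\x_{i\xi l}=\sigma\Big(\mathbf e_{i0}+\delta\sum_{j=1}^k\xi_j\mathbf e_{ij}+\eps l\,\mathbf e_*\Big),\qquad
y_{i\xi l}=\sqrt m\,\delta^k\,\xi_1\cdots\xi_k\Big(\tau-\frac{3g}{\eps^2}(3l^2-2)\Big).
\end{equation}
Let $V_0,V_1,V_2\subset\R^n$ be the mutually orthogonal spaces of vectors whose dependence on $l$ is proportional to $1$, $l$ and $3l^2-2$, respectively. Then $\y=\y^0+\y^2$ with $\y^\beta\in V_\beta$. By \eqref{params},
\begin{equation}\label{labels}
\|\y\|^2=n,\qquad\|\y\|_\infty\le2,\qquad\|\y^0\|_\infty\le\tau\eps^2/|g|=o(1).
\end{equation}
We write a row of $\W^{(1)}$, or \emph{neuron}, as $w=(v_1,\dots,v_q,u)$ with $v_i=(b_i,s_i)\in\R\times\R^k$. Its normalized activation on $\x_{i\xi l}$ is $\varphi(b_i+\delta\,\xi\cdot s_i+\eps lu)$.

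\subsection{Overview of the failure}

The labels are parities on small cubes, so the network sees them only through $k$-th derivatives. For this reason the weights must move by an amount $1/\mathrm{polylog}(m)$, although $m$ is a high power of the inverse separation.

The small component $\y^0$ is learned first. This moves each block $v_i$ of each neuron by about $\tau$, in a direction determined by the output weight of that neuron. As a side effect it creates curvature along $\mathbf e_*$, and $\y^2$ is chosen to ask for the opposite curvature. Summed over the blocks, the side effect has size $q\tau$, while the random initial curvature has size $\sqrt q$. So \emph{every} neuron now contributes with the wrong sign.

The network could repair this by moving the blocks, which would take time $\tau/|g|\asymp q^{3/2}$. It can also reduce the damage by shrinking $u$. Since $u$ is shared, it feels all $q$ blocks at once, and it decays on the shorter time scale $q$. When all the weights $u$ vanish, the three inputs $l=-1,0,1$ have the same representation in every layer, and the force that could have repaired the signs is gone.

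\subsection{Meta trapping theorem}

Write $\bt=(p,\bu)$, where $\bu\in\R^m$ is the last column of $\W^{(1)}$ and $p$ collects all other parameters. At any depth, the output on $\x_{i\xi l}$ depends on $l$ and $\bu$ only through $l\bu$. Hence, for every $p$,
\begin{equation}\label{structure}
R(p):=f(p,0)-\y^0\in V_0,\qquad \mathrm{range}\,D_{\bu}f(p,0)\subset V_1 .
\end{equation}
Let $\Phi=-\y^2\cdot f$ and $Q(p)=\nabla^2_{\bu}\Phi(p,0)$. By \eqref{structure}, $\Phi$ and $\nabla_{\bu}\Phi$ vanish on $\{\bu=0\}$.

\begin{theorem}\label{trap}
Let $K$ exceed a suitable absolute constant. Suppose that $\|\y\|\le K$, and that the derivatives of $f$ of orders $1,2,3$ are bounded by $K$ on the unit ball around $\bt^*=(p^*,\bu^*)$. Suppose also that
\[
\|DR(p^*)^Tc\|\ge\|c\|/K\ \ \text{for all } c\in V_0,\qquad Q(p^*)\succeq I/K,\qquad\|R(p^*)\|+\|\bu^*\|\le K^{-12}.
\]
Then gradient descent from $\bt^*$ with $0<\eta\le K^{-4}$ converges to a local minimum of $L$ at which $\bu=0$ and $f=\y^0$.
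\end{theorem}

\begin{proof}
We work in the ball of radius $K^{-6}$ around $\bt^*$. There $\varrho:=\|R(p)\|+\|\bu\|\le3K^{-5}$, and the first two displayed hypotheses hold with $2K$ in place of $K$. With $J=D_{\bu}f(p,0)$ we have $f-\y^0=R+J\bu+O(K\|\bu\|^2)$ and $\Phi=\frac12\bu^TQ\bu+O(K^2\|\bu\|^3)\ge0$. So the excess loss
\[
\mathcal X:=L-\tfrac12\|\y^2\|^2=\tfrac12\|f-\y^0\|^2+\Phi
\]
satisfies $0\le\mathcal X\le O(K^2\varrho^2)$. By \eqref{structure}, $DR^TJ=0$ and $J^TR=0$. Therefore
\[
\nabla_pL=DR^TR+O(K^2\varrho^2),\qquad\nabla_{\bu}L=(J^TJ+Q)\bu+O(K^2\varrho^2).
\]
It follows that $\varrho/(5K)\le\|\nabla L\|\le O(K^2\varrho)$, and hence $\|\nabla L\|^2\ge K^{-5}\mathcal X$.

We conclude with the usual path length argument, as in \cite{os0}. A step from the concentric ball of half the radius stays in the full ball. Since $\|\nabla^2L\|=O(K^2)$, it lowers $\mathcal X$ by at least $\frac\eta2\|\nabla L\|^2$. Thus it lowers $\sqrt{\mathcal X}$ by at least $\frac14K^{-5/2}$ times its length. The total length is at most $4K^{5/2}\sqrt{\mathcal X(\bt^*)}=O(K^{-17/2})$, so the iterates stay in the smaller ball and converge. At the limit $\nabla L=0$, which gives $\varrho=0$ and $\mathcal X=0$. The limit is a local minimum because $\mathcal X\ge0$ on the ball.
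\end{proof}

Spurious minima inherited from a smaller model go back to \cite{fa}, and attraction to symmetric subspaces under gradient noise is studied in \cite{collapse}. Here there is no noise, and our task is to show that a Gaussian initialization is carried into the trap. In the next two sections $H=1$.

\section{The Jacobian Analysis at Infinite Width}
\label{meanfield}

Let $\pi_0=(1,1,1)/\sqrt3$, $\pi_1=(-1,0,1)/\sqrt2$ and $\pi_2=(1,-2,1)/\sqrt6$, viewed as functions of $l$. A \emph{mode} is a triple $\alpha=(i,S,\beta)$ with $i\in[q]$, $S\subset[k]$ and $\beta\in\{0,1,2\}$. To it we attach the vector $2^{-k/2}\xi^S\pi_\beta(l)$ supported on block $i$, where $\xi^S=\prod_{j\in S}\xi_j$. These vectors form an orthonormal basis of $\R^n$.

We express first and second differences as averages of derivatives. The coefficient of $f$ in mode $\alpha$ then equals $\sqrt m\,\gamma_\alpha z_\alpha$, where
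\begin{gather*}
\gamma_\alpha=2^{k/2}d_\beta\,\delta^{|S|}\eps^\beta,\qquad z_\alpha=\frac1m\sum_{r=1}^ma_r\psi_\alpha(w_r),\qquad\psi_\alpha(w)=u^\beta\chi_{S\beta}(v_i,u),\\
\chi_{S\beta}(v,u)=s^S\,\E_\zeta\,\varphi^{(|S|+\beta)}\Big(b+\delta\sum_{j=1}^k\zeta_js_j+\eps\zeta_0u\Big),\qquad v=(b,s).
\end{gather*}
Here $(d_0,d_1,d_2)=(\sqrt3,\sqrt2,1/\sqrt6)$, and the $\zeta_j$ are independent. For $j\ge1$, $\zeta_j$ is uniform on $[-1,1]$ if $j\in S$ and on $\{\pm1\}$ otherwise. For $\beta=0,1,2$, the variable $\zeta_0$ is respectively uniform on $\{0,\pm1\}$, uniform on $[-1,1]$, and triangular on $[-1,1]$. In particular $\chi_{S\beta}$ is even in $u$, odd in $s_j$ for $j\in S$, and even in the other $s_j$.

Put $\chi^\circ_{S\beta}(v)=s^S\varphi^{(|S|+\beta)}(b)$. When all coordinates are at most $3\log m$ in absolute value,
\begin{equation}\label{approx}
\chi^\circ_{S\beta}=\tO(1),\qquad\chi_{S\beta}(v,0)=\chi^\circ_{S\beta}(v)+\delta\,\tO(1),\qquad\chi_{S\beta}(v,u)=\chi_{S\beta}(v,0)+\eps^2u^2\,\tO(1).
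\end{equation}
Each $\tO(1)$ here is a smooth function whose derivatives up to order four are also $\tO(1)$. For $S=[k]$ we write simply $\chi_\beta$ and $\chi^\circ_\beta$, and $\nabla\chi$ always means the gradient in $v$. For a standard Gaussian $v$,
\[
\E\|\nabla\chi_0^\circ\|^2=A,\qquad\E\,\nabla\chi^\circ_0\cdot\nabla\chi^\circ_2=\Gamma.
\]

Let $\gamma_*^2=3\cdot2^k\delta^{2k}=m^{-1+o(1)}$ and $\kappa_\alpha=\gamma_\alpha^2/\gamma_*^2\le m^2$. For $\beta=0$ we have $\kappa_\alpha\ge1$, with equality when $S=[k]$. Also $\kappa_{(i,[k],2)}=\eps^4/18$. The coefficients of $\y$ are $\sqrt m\,\gamma_\alpha z^*_\alpha$, where
\[
z^*_{(i,[k],0)}=\tau,\qquad z^*_{(i,[k],2)}=-18g/\eps^4,\qquad z^*_\alpha=0\ \text{ otherwise}.
\]
After time is multiplied by $\gamma_*^2$, the gradient flow of $L$ reads
\begin{equation}\label{flow}
\dot w_r=-a_r\sum_\alpha\kappa_\alpha(z_\alpha-z^*_\alpha)\nabla\psi_\alpha(w_r).
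\end{equation}
We follow it on $[0,T]$ with $T=40q\log m$, and we write $\rho=\rho(t)=e^{-t/q}$. Thus $\rho(T)=m^{-40}$.

\subsection{Calculate the trajectory}

Let $\T$ be the set of neurons $w$ with $\|w\|_\infty\le\log m$ and
\begin{equation}\label{typical}
\Big|\sum_i\chi_2^\circ(v_i)\Big|+\Big|\sum_i\nabla\chi^\circ_0(v_i)\cdot\nabla\chi^\circ_2(v_i)-q\Gamma\Big|\le\sqrt q\,(\log m)^{2k+1}.
\end{equation}
By Gaussian tail bounds and Hoeffding's inequality, $\T$ has Gaussian measure at least $1-m^{-3}$.

Let $a$ be a uniform sign, and let $\bar w(0)$ be an independent Gaussian vector conditioned on $\T$. The \emph{mean-field trajectory} $\bar w(t)$ solves \eqref{flow} with $z_\alpha$ replaced by $\bar z_\alpha=\E\,a\psi_\alpha(\bar w)$. This is a locally Lipschitz equation in the space of continuous functions of $(a,\bar w(0))\in\{\pm1\}\times\T$, so it has a unique local solution.

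The equation and the initial law are invariant under three kinds of maps: permuting the blocks, replacing $u$ by $-u$, and, for a fixed $j$, changing the signs of $a$ and of $s_{1j},\dots,s_{qj}$ together. By uniqueness, $\bar z_\alpha$ does not depend on $i$, and it vanishes unless $S=[k]$ and $\beta\in\{0,2\}$. Therefore $\dot{\bar w}=U(t,a,\bar w)$, where
\[
U=-a\nabla_w\sum_i\big(\ell_0(t)\chi_0(v_i,u)+\ell_2(t)u^2\chi_2(v_i,u)\big),\qquad
\ell_0=\bar z_{(1,[k],0)}-\tau,\quad\ell_2=g+\frac{\eps^4}{18}\bar z_{(1,[k],2)}.
\]
The rate at which a neuron loses its weight $u$ is, to leading order,
\[
\Theta(a,v)=2ga\sum_i\chi_2(v_i,0).
\]

\begin{lemma}\label{traj}
The mean-field trajectory exists on $[0,T]$. There $|\ell_0|\le\rho^2$, $\int_0^T|\ell_0|=O(\tau)$ and $\ell_2=g+\tO(\eps^4)$. Uniformly over $a=\pm1$ and $\bar w(0)\in\T$,
\[
\bar v_i(t)=\bar v_i(0)+\tO(\tau),\qquad\bar u(t)=\rho\,\bar u(0)\big(1+\tO(\tau)\big),\qquad\Theta(a,\bar v(t))=\frac{1-e^{-At}}q+\tO(q^{-5/4}).
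\]
\end{lemma}

\begin{proof}
Consider the largest interval $[0,t_1]\subset[0,T]$ on which all neurons satisfy $\|\bar v_i-\bar v_i(0)\|\le q^{-1/5}$ and $|\bar u|\le2\rho\log m$. By \eqref{approx}, $\ell_0=\tO(1)$ and $\ell_2=g+\tO(\eps^4)$. The $u$-component of $U$ has the form
\begin{equation}\label{Uu}
U_u=-u\big(\Theta(a,v)+\eps^2\,\Xi(t,a,w)\big),
\end{equation}
where $\Xi$ and its first two derivatives in $w$ are $\tO(q)$. Note that $\Theta=\tO(q^{-3/4})$. Differentiating $\ell_0$ gives
\begin{equation}\label{l0}
\dot\ell_0=-\ell_0\,\E\|\nabla\chi_0(\bar v_1,\bar u)\|^2+\tO(|g|\rho^2),\qquad\ell_0(0)=-\tau .
\end{equation}
The expectation is at least $A/2$, so $|\ell_0|\le\tau e^{-At/2}+\tO(|g|\rho^2)\le\rho^2$. Since $\int_0^\infty|g|\rho^2=O(q^{-3/4})$, we get $\int|\ell_0|=O(\tau)$ and $\bar v_i=\bar v_i(0)+\tO(\tau)$.

The expectation in \eqref{l0} is then $A+\tO(\tau)$. Solving \eqref{l0} again yields $\int|\ell_0+\tau e^{-At}|\,dt=\tO(q^{-1/2})$, and hence
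\[
\bar v_i(t)=\bar v_i(0)+\frac{a\tau}A(1-e^{-At})\,\nabla\chi^\circ_0(\bar v_i(0))+\tO(q^{-1/2}).
\]
Expand $\chi_2$ to first order, sum over $i$, and use \eqref{typical} and $a^2=1$:
\[
a\sum_i\chi_2(\bar v_i(t),0)=\frac{q\tau\Gamma}A(1-e^{-At})+\tO(\sqrt q).
\]
Multiplying by $2g$ gives the formula for $\Theta$. By \eqref{Uu}, the decay rate of $\bar u$ differs from $1/q$ by a function whose absolute integral is $O(1/q)+T\,\tO(q^{-5/4})=\tO(\tau)$. This gives the formula for $\bar u$. The conditions defining $t_1$ therefore hold strictly, so $t_1=T$.
\end{proof}

\subsection{Calculate lower bound}

The Jacobian degenerates as $u\to0$, but only in the modes with $\beta=2$, and at a known rate. Let $\rho_\alpha=\rho$ if $\beta=2$ and $\rho_\alpha=1$ otherwise. For a vector $c=(c_\alpha)$, let $c^\beta$ be its part in the modes with a given $\beta$, and put $\|c\|_\rho^2=\sum_\alpha\rho_\alpha^2c_\alpha^2$.

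\begin{lemma}\label{gram}
For all $t\le T$ and all $c$, we have $\E\|\sum_\alpha c_\alpha\nabla\psi_\alpha(\bar w(t))\|^2\ge q^{-1/2}\|c\|_\rho^2$.
\end{lemma}

\begin{proof}
Call the left side $N^2$. By \eqref{approx}, the $u$-component of the sum is
\[
Y_1+2\bar uY_2+\tO(\sqrt q\,\eps^2)\|c\|_\rho,\qquad Y_\beta=\sum_{i,S}c_{(i,S,\beta)}\,\chi_{S\beta}(\bar v_i,0).
\]
The symmetry $u\to-u$ and Lemma~\ref{traj} give $\E(Y_1+2\bar uY_2)^2\ge\E Y_1^2+\rho^2\,\E[\bar u(0)^2Y_2^2]$.

To decouple the blocks, let $\hat v_i$ solve $\dot{\hat v}_i=-a\ell_0\nabla\chi_0(\hat v_i,0)$ from $\bar v_i(0)$. It depends only on $(a,\bar v_i(0))$, and it stays within $\tO(\tau)$ of $\bar v_i(0)$. By Gr\"onwall's inequality, $\bar v_i-\hat v_i=\tO(q^{-3/4})$. So replacing $\bar v_i$ by $\hat v_i$ changes $Y_\beta$ by $\tO(q^{-1/4})\|c^\beta\|$. Next drop the condition \eqref{typical} from the initial law, at a cost of $m^{-3}$ in total variation.

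Given $a$, the variables $\hat v_1,\dots,\hat v_q,\bar u(0)$ are now independent. The covariance matrix of $(\chi_{S\beta}(\hat v_i,0))_S$ is within $o(1)$ of the Gaussian covariance matrix of $(\chi^\circ_{S\beta})_S$, which is diagonal with positive entries. Adding variances over $i$, we obtain
\begin{equation}\label{c12}
\|c^1\|+\rho\|c^2\|\le O(N)+q^{-1}\|c\|_\rho .
\end{equation}

Let $c_i^\beta$ be the part of $c^\beta$ in block $i$. The $v_i$-component of the sum is
\[
\sum_Sc_{(i,S,0)}\nabla\chi^\circ_{S0}(\bar v_i(0))+\tO\big(\tau\|c_i^0\|+\|c_i^1\|+\rho\|c_i^2\|\big).
\]
The fields $\nabla\chi_{S0}^\circ$ are nonzero and orthogonal in Gaussian $L^2$. Summing squares over $i$ gives $\|c^0\|\le O(N)+\tO(\|c^1\|+\rho\|c^2\|)$. With \eqref{c12}, this shows $\|c\|_\rho\le\tO(N)\le q^{1/4}N$.
\end{proof}

\subsection{Calculate Lipschitzness}

From now on $v=(v_1,\dots,v_q)$. Errors in $u$ must be measured relative to $\rho$, so we also use the coordinates $\tilde w=(v,\tilde u)$ with $\tilde u=u/\rho$. In these coordinates the mean-field vector field is $\tilde U=(U_v,\ U_u/\rho+\tilde u/q)$.

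\begin{lemma}\label{lip}
There is a function $\omega\ge0$ with $\int_0^T\omega\le1$ for which the following holds. At every point within $\tilde w$-distance $m^{-1/5}$ of a mean-field trajectory at time $t$,
\[
\|D_{\tilde w}\tilde U\|\le\omega(t),\qquad D_wU\preceq\omega(t)I .
\]
\end{lemma}

\begin{proof}
The matrix $D_vU_v$ is block diagonal, with norm $\tO(|\ell_0|+|g|)$. The two mixed blocks of $D_{\tilde w}\tilde U$ have norm $\tO(\sqrt q\,|g|)=\tO(q^{-5/4})$. By \eqref{Uu} and Lemma~\ref{traj}, the remaining entry is
\[
1/q-\Theta+\tO(q\eps^2)=e^{-At}/q+\tO(q^{-5/4}).
\]
Each of these bounds has integral $\tO(\tau)$ over $[0,T]$. The matrix $D_wU$ is symmetric and has the same $vv$-block. Its mixed block is $\rho D_v\tilde U_u$, and its last entry is smaller by $1/q$. So the sum of the bounds for the four blocks serves as $\omega$.
\end{proof}

\section{Variation Analysis at Finite Width}
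\label{finite}

At finite width the symmetries are broken by sampling errors of order $m^{-1/2}$. In \eqref{flow} these are multiplied by coefficients $\kappa_\alpha$ as large as $m^{1+o(1)}$. The usual coupling with independent mean-field particles \cite{mmn} therefore cannot be closed by Gr\"onwall's inequality. We use instead the fact that the large terms have a favorable sign. Write $\av{\cdot}$ for the average over the $m$ neurons, and put $G_{\alpha\alpha'}=\av{\nabla\psi_\alpha(w)\cdot\nabla\psi_{\alpha'}(w)}$.

\begin{theorem}\label{track}
With probability at least $1-2m^{-2}$ over the initialization, the following holds. Let $(w_r(t))_{r\le m}$ be any Lipschitz curve on $[0,T]$ that starts at the initialization and satisfies \eqref{flow} up to an error of norm at most $m^{-81}$, for each $r$ and almost every $t$. Then
\begin{equation}\label{Gbound}
c^TGc\ge\tfrac12q^{-1/2}\|c\|^2_\rho\qquad\text{for all $c$ and all $t\le T$.}
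\end{equation}
At time $T$, for every neuron $r$ and every mode $\alpha$ with $\beta=0$,
\begin{equation}\label{end}
|u_r|\le3m^{-40}\log m,\qquad\Theta(a_r,v_r)\ge\frac1{2q},\qquad|z_\alpha-z_\alpha^*|\le2m^{-40}.
\end{equation}
\end{theorem}

\begin{proof}
We condition on all neurons starting in $\T$. Let $\bar w_r$ be the mean-field trajectory with sign $a_r$ and initial value $w_r(0)$. These trajectories are independent. Put
\[
e_\alpha=z_\alpha-\bar z_\alpha,\qquad\mu_\alpha=\kappa_\alpha e_\alpha,\qquad M=\|\mu\|_\rho/\rho\ \ge\|\mu\|.
\]
Then
\begin{equation}\label{true}
\dot w_r=U(t,a_r,w_r)-a_r\sum_\alpha\mu_\alpha\nabla\psi_\alpha(w_r)+\mathrm{err}_r,\qquad\|\mathrm{err}_r\|\le\rho^2/m .
\end{equation}
A prime denotes the deviation from $\bar w_r$, so that $w_r'=w_r-\bar w_r$, and similarly for $v'_r$, $u'_r$, $\tilde u'_r$ and $\tilde w'_r$. Let $t_1\le T$ be the largest time for which
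\[
\Lambda:=\int_0^{t_1}M\,dt\le m^{-1/4},\qquad D:=\sup_{t\le t_1}\max_r\|\tilde w'_r\|\le m^{-1/5}.
\]
Also let $D_v=\sup_{t\le t_1}\av{\|v'\|^2}^{1/2}$ and $D_u=\sup_{t\le t_1}\av{\tilde u'^2}^{1/2}$. We shall show that both inequalities are strict, which forces $t_1=T$.

\medskip\noindent\emph{Step 1: sampling errors.}
Call a function of $(t,a,w)$ \emph{tame} if it and its first two derivatives in $\tilde w$ are bounded by $P$ on $\{\|\tilde w\|_\infty\le3\log m\}$. By \eqref{approx}, \eqref{Uu} and $|\ell_0|\le\rho^2$, the functions $\psi_\alpha/\rho^\beta$, $\nabla\psi_\alpha/\rho_\alpha$ and $U/\rho$ are tame. So are
\[
\frac{a\psi_\alpha}{\rho^\beta},\qquad\frac{a\nabla\psi_\alpha\cdot U}{\rho\rho_\alpha},\qquad\frac{\nabla\psi_\alpha\cdot\nabla\psi_{\alpha'}}{\rho_\alpha\rho_{\alpha'}}.
\]
For each function $F$ in this list, $t\mapsto F(t,a,\bar w(t))$ is $m^{O(1)}$-Lipschitz. Apply Hoeffding's inequality on a time grid of polynomial size. Outside an event of probability $m^{-2}$, we get $|\av{F(\bar w)}-\E F(\bar w)|\le Pm^{-1/2}$ for all these $F$ and all $t\le T$. The rest of the proof is deterministic.

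For $t\le t_1$, tameness gives $|\av{F(w)}-\E F(\bar w)|\le P(m^{-1/2}+D_v+D_u)$. With Lemma~\ref{gram}, this proves \eqref{Gbound} on $[0,t_1]$. By \eqref{true},
\[
\dot e=h-G\mu,\qquad h_\alpha=\av{a\nabla\psi_\alpha(w)\cdot(U(w)+\mathrm{err})}-\E\,a\nabla\psi_\alpha(\bar w)\cdot U(\bar w).
\]
For a suitable $B=P(m^{-1/2}+D_v+D_u)$, the vectors $(e_\alpha/\rho^\beta)_\alpha$ and $(h_\alpha/(\rho\rho_\alpha))_\alpha$ have norm at most $B$ on $[0,t_1]$.

\medskip\noindent\emph{Step 2: a bound on $\Lambda$.}
Let
\[
\mathcal F=\frac1{2\rho^2}\sum_\alpha\kappa_\alpha e_\alpha^2=\frac{\mu\cdot e}{2\rho^2}.
\]
For $\beta=0$ we have $|e_\alpha|\le|\mu_\alpha|$, and for $\beta\ge1$ we have $\rho^\beta=\rho\rho_\alpha$. Hence $\mathcal F\le M^2+MB$, and
\begin{equation}\label{energy}
\dot{\mathcal F}=\frac2q\mathcal F+\frac{\mu\cdot h-\mu^TG\mu}{\rho^2}\le\frac2qM^2+2MB-\frac{M^2}{2\sqrt q}\le-\frac{M^2}{4\sqrt q}+PB^2 .
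\end{equation}
The initial value $\mathcal F(0)\le m^2B^2$ is too large to be used directly. However, for $t\le1$ we also have $\mathcal F\le2MB$. So for these $t$,
\[
\frac d{dt}\log(\mathcal F+B^2)\le-\frac{M^2}{4\sqrt q\,B(2M+B)}+P\le-\frac{M-B}{12\sqrt q\,B}+P .
\]
The logarithm can decrease by at most $\log(1+m^2)$, so $\int_0^{\min(1,t_1)}M\le PB$.

If $t_1>1$, there is consequently a time $t_0\le1$ with $M(t_0)\le PB$, and so $\mathcal F(t_0)\le PB^2$. Integrating \eqref{energy} from $t_0$, and using $T\le P$, gives
\begin{equation}\label{Fend}
\mathcal F(t_1)+\int_{t_0}^{t_1}M^2\le PB^2 .
\end{equation}
By Cauchy--Schwarz, in either case
\begin{equation}\label{Lambda}
\Lambda\le P(m^{-1/2}+D_v+D_u).
\end{equation}

\medskip\noindent\emph{Step 3: individual neurons.}
The sum in \eqref{true} has norm at most $P\rho M$. By Lemma~\ref{lip}, $\frac d{dt}\|\tilde w_r'\|\le\omega\|\tilde w'_r\|+PM+1/m$. Hence
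\begin{equation}\label{sup}
D\le Pm^{-1/4}<m^{-1/5}.
\end{equation}

\medskip\noindent\emph{Step 4: the average deviation is much smaller.}
By Taylor's formula and Step 1,
\[
\av{a\nabla\psi_\alpha(w)\cdot w'}=e_\alpha+O\big(P(m^{-1/2}+D^2)\big).
\]
Take the inner product of \eqref{true}, minus the equation for $\bar w_r$, with $w'_r$, and average over $r$. Lemma~\ref{lip} and \eqref{sup} give
\[
\frac12\frac d{dt}\av{\|w'\|^2}\le\omega\av{\|w'\|^2}-\mu\cdot e+Pm^{-1/2}M+\frac1m .
\]
Since $\mu\cdot e\ge0$, Gr\"onwall's inequality yields $D_v^2\le Pm^{-3/4}$.

We repeat this computation for $\tilde u$ alone. For $\beta\ge1$, tameness of $\psi_\alpha/\rho^\beta$ gives
\[
\av{a\,\partial_u\psi_\alpha(w)\,u'}=e_\alpha+O\big(P\rho^\beta(m^{-1/2}+D_v+D^2)\big),
\]
and $\rho^{\beta-2}|\mu_\alpha|\le M$. For $\beta=0$, \eqref{approx} gives $|\partial_u\psi_\alpha(w_r)\,u_r'|\le P\eps^2\rho^2D$. Dropping the terms $-\mu_\alpha e_\alpha/\rho^2\le0$, we obtain
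\[
\frac12\frac d{dt}\av{\tilde u'^2}\le2\omega\big(\av{\tilde u'^2}+D_v^2\big)+PM\big(m^{-3/8}+\eps^2m^{-1/4}\big)+\frac1m .
\]
Therefore $D_u^2\le P(m^{-5/8}+\eps^2m^{-1/2})$.

\medskip\noindent\emph{Step 5: conclusion.}
Since $1/\eps$ is polylogarithmic in $m$, inserting these bounds in \eqref{Lambda} gives $\Lambda\le P\eps\,m^{-1/4}$. We now fix $C_\eps$ so that $P\eps<1$ for this $P$. Together with \eqref{sup}, this proves $t_1=T$.

The first two bounds in \eqref{end} follow from \eqref{sup} and Lemma~\ref{traj}. For the third, \eqref{Fend} gives $\mathcal F(T)\le1/2$. So for $\beta=0$ we have $|e_\alpha|\le\rho(T)$, while $|\bar z_\alpha-z^*_\alpha|\le|\ell_0|\le\rho(T)^2$.
\end{proof}

\section{Upper Bound for the Effect of the Residual Layers}
\label{deep}

Let $f_H$ be the output vector at depth $H$, and let $f_1$ be that of the single hidden layer network with the same $\W^{(1)}$. In this section and the next, the exponents in $m^{O(1)}$ are absolute constants.

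\begin{lemma}\label{resid}
For every $N$ there is a constant $C$ for which the following holds. If $H\ge\crs^2m^C$, then with probability at least $1-m^{-2}$, the map $f_H-f_1$ and its derivatives up to order three are bounded by $m^{-N}$ on the ball $\|\bt-\bt_0\|\le m^3$.
\end{lemma}

\begin{proof}
Put $\vartheta=(\W^{(2)},\dots,\W^{(H)})$ and $F(z,\vartheta)=\mathbf a^T(\x^{(H)}-z)$, where $z=\x^{(1)}$. With overwhelming probability, $\|\x^{(1)}\|\le m^3$ on the ball for all samples. So it suffices to bound $F$ and its derivatives for such $z$. We work on the larger region $\|z\|\le m^4$, and we take $C\ge6$.

Let $\nu_h=1+\|\W^{(h)}\|/\sqrt m$. At initialization, the Gaussian norm bound gives $\E[\nu_h^8;\nu_h>4]\le e^{-\Omega(m)}$. By Markov's inequality, $\frac1H\sum_h\nu_h^8=O(1)$ outside an event of probability $e^{-\Omega(m)}$. On the ball it follows that $\frac1H\sum_h\nu_h^8\le m^{O(1)}$ and, by Cauchy--Schwarz, that $\frac{\crs}H\sum_h\nu_h=O(1)$.

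The Jacobian of layer $h$ is $I+O(\crs\nu_h/H)$. Hence all products of consecutive layer Jacobians are $O(1)$, and $\|\x^{(h)}\|=O(m^4)$. A derivative of order at most four of the $h$-th increment in \eqref{net} is at most $m^{O(1)}\crs\nu_h^4/H$. Each differentiation in a unit direction $(\mathbf E_h)_h$ of $\vartheta$ contributes a further factor $\|\mathbf E_h\|$. Moreover,
\[
\frac{\crs}H\sum_h\nu_h^4\|\mathbf E_h\|\le m^{O(1)}\frac{\crs}{\sqrt H}\le m^{O(1)-C/2}.
\]
Differentiate the recursion \eqref{net} and use induction on the order. This shows that all derivatives of $F$ up to order four are $m^{O(1)}$, and that those involving $\vartheta$ are $m^{O(1)-C/2}$.

It remains to treat $F(\cdot,\vartheta_0)$. Fix $z$. Given $\x^{(h-1)}$, the variable $\mathbf a^T\phi(\W_0^{(h)}\x^{(h-1)})$ has mean zero, because $\sum_ra_r=0$. It is sub-Gaussian with parameter $O(\sqrt m\,\|\x^{(h-1)}\|)$. So $F(z,\vartheta_0)$ is the final value of a martingale. We stop this martingale if $\|\x^{(h)}\|$ exceeds $m^5$, which does not happen on the event above. Azuma's inequality gives $|F(z,\vartheta_0)|\le m^{O(1)-C/2}$ outside an event of probability $e^{-m^2}$. A union bound over an $m^{-C/2}$-net extends this to all $\|z\|\le m^4$.

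Finally, apply the interpolation inequality $\|D^jF\|\le O(r^{-j}\|F\|_\infty+r^{4-j}\|D^4F\|_\infty)$ with $r=m^{-C/8}$. It bounds the derivatives in $z$ of order $j\le3$ by $m^{O(1)-C/8}$. Taking $C$ large completes the proof.
\end{proof}

The lemma controls the residual layers only for a finite time. Over an infinite time, even weak layers could in principle finish the fit. Theorem~\ref{trap} excludes this, because \eqref{structure} holds exactly at every depth.

\section{Main Result and Future Work}
\label{concl}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\phi$ be admissible and $k\ge2$. There is a constant $C_k$ such that, for every sufficiently large even $m$, the training set \eqref{dataset} satisfies
\[
n,d\le(\log m)^{C_k},\qquad\Delta\ge m^{-1/k},\qquad\lambda\ge\frac1{m(\log m)^{C_k}},
\]
and $\frac12\le\|\x_i\|\le1$, $|y_i|\le2$, $\|\y\|^2=n$. Consider the network \eqref{net} of width $m$, with $H=1$ or with any $H\ge\crs^2m^C$. Then:
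\begin{enumerate}
\item[i.] There are parameters with $L(\bt)=0$.
\end{enumerate}
Moreover, with probability at least $1-1/m$ over the Gaussian initialization $\bt_0$:
\begin{enumerate}
\item[ii.] The Jacobian $\mathcal J=Df(\bt_0)$ has full rank, with $\lambda_{\min}(\mathcal J\mathcal J^T)\ge m^{-1}(\log m)^{-C_k}$.
\item[iii.] For every step size $0<\eta\le m^{-C}$, gradient descent on all weight matrices converges to a local minimum $\bt_\infty$ of $L$ with
\[
\|f(\bt_\infty)\|_\infty=o(1),\qquad L(\bt_\infty)=(1-o(1))\,\tfrac12\|\y\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on $n$, $d$ and $\y$ follow from \eqref{params} and \eqref{labels}. All inputs have norm $\sigma+o(1)$. Inputs from different blocks are nearly orthogonal. Within a block, the vectors $\x/\sigma$ are at least $2\delta$ apart, and they lie in a tangent plane of the unit sphere, within $o(1)$ of the point of tangency. Hence $\Delta\ge\delta\ge m^{-1/k}$.

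For $H=1$, in the basis of modes, $\mathcal J\mathcal J^T=\mathrm{diag}(\gamma_\alpha)\,G\,\mathrm{diag}(\gamma_\alpha)$. Also $\min_\alpha\gamma_\alpha^2\asymp\eps^8/(mg^2)$. So \eqref{Gbound} at $t=0$ gives (ii), and taking expectations gives the bound on $\lambda$. Lemma~\ref{resid} extends (ii) to the ResNet.

\medskip\noindent\emph{Proof of (i).}
Setting $\W^{(h)}=0$ for $h\ge2$ gives $f_H=f_1$, since $\sum_ra_r=0$. So let $H=1$. For a constant $\delta_0>0$, use $\delta s_i/\delta_0$ and $\eps u/\delta_0$ as new weights. This has the effect of replacing both $\delta$ and $\eps$ by $\delta_0$ in the inputs.

The $3\cdot2^k$ vector fields $u^\beta\nabla\chi^\circ_{S\beta}(v)$ are linearly independent on $\R^{k+2}$, hence on some finite set $Z$. If $\delta_0$ is small, the fields $u^\beta\nabla\chi_{S\beta}(v,u)$ are also independent on $Z$. Group the neurons in pairs of opposite sign. Give both members of a pair the same point $(v,u)\in Z$, with $v$ repeated in all blocks, and use the points of $Z$ as evenly as possible.

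At these weights $f=0$. The Jacobian with respect to the blocks is block diagonal, and its least singular value is bounded below by a constant. The Jacobian is $O(\sqrt{n/m})$-Lipschitz, and $\|\y\|\sqrt{n/m}\to0$. The quantitative inverse function theorem therefore gives weights with $f=\y$.

\medskip\noindent\emph{Proof of (iii).}
We work on the events of Theorem~\ref{track} and Lemma~\ref{resid}, with $N$ a large absolute constant. On the ball $\|\bt-\bt_0\|\le m^3$, the gradient and Hessian of $L$ are $m^{O(1)}$, and $L(\bt_0)\le m^2$. For $C$ large, each step lowers $L$ by at least $\frac\eta2\|\nabla L\|^2$. By Cauchy--Schwarz, $\|\bt_j-\bt_0\|^2\le2j\eta L(\bt_0)$. Since $T/\gamma_*^2=m^{1+o(1)}$, the iterates with $j\eta\le T/\gamma_*^2+1$ stay within $2m^2$ of $\bt_0$.

Place the $j$-th iterate of $\W^{(1)}$ at time $j\eta\gamma_*^2$ and interpolate linearly. This curve satisfies \eqref{flow} with an error $m^{O(1)}(\eta+m^{-N})$. For $N$ and $C$ large the error is below $m^{-81}$, so Theorem~\ref{track} applies.

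Consider the single hidden layer network at time $T$ on this curve. By \eqref{end} and \eqref{approx}, $\|R\|+\|\bu\|\le m^{-39}$. We have $\Phi=m\gamma_*^2g\sum_iz_{(i,[k],2)}$, so
\[
Q=\gamma_*^2\,\mathrm{diag}\big(\Theta(a_r,v_r)\big)_{r\le m}\succeq m^{-2}I .
\]
Apply \eqref{Gbound} to the modes with $\beta=0$, for which $\gamma_\alpha\ge\gamma_*$. By \eqref{approx} and \eqref{end}, setting $\bu=0$ changes the gradients of these modes by less than $m^{-39}$, and it makes their $u$-components vanish. Hence $\|DR^Tc\|\ge\|c\|/m$ for $c\in V_0$. Finally, $\|\y\|$ and the derivatives of $f_1$ of orders $1,2,3$ are $O(\sqrt n)$.

Let $\bt^*$ be the last iterate before time $T$. Passing to $\bt^*$, and from $f_1$ to $f_H$, changes these bounds by at most $m^{O(1)}(\eta+m^{-N})$. So the hypotheses of Theorem~\ref{trap} hold at $\bt^*$ with $K=m^3$. The iterates converge to a local minimum with $f=\y^0$, and \eqref{labels} gives the stated values.
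\end{proof}

Given a polynomial in $n$, $d$ and $1/\Delta$, choose $k$ larger than its degree. For large $m$, the width in Theorem~\ref{main} exceeds that polynomial, and gradient descent still fails. The same width is at least $\exp(n^{1/C_k})$ and at least $n/(\lambda(\log m)^{2C_k})$. Thus a full rank Jacobian, a width far beyond linear, and the existence of a global minimum with zero loss do not together imply convergence to zero loss. The following questions remain open:
\begin{enumerate}
\item[i.] Does the theorem hold for inputs exactly on a sphere? Our trap uses three collinear inputs, so a different one would be needed.
\item[ii.] Does it hold when the output weights are trained, or at a constant depth $H\ge2$ with a constant $\crs$?
\item[iii.] Can the failing width be exponential in $1/\Delta$ as well as in a power of $n$?
\item[iv.] Can large step sizes, or a small random perturbation of the training set, restore convergence at polynomial width?
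\end{enumerate}

\end{document}
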